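# A SHORT PROOF OF THE SECOND-ORDER PROPERTY OF THE DIFFERENTIABLE EXACT PENALTY FUNCTION FOR NONLINEAR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han (2014) introduced a differentiable exact penalty function for nonlinear semidefinite programming. The main theorem of that paper states that, for large penalty parameters, the Clarke Jacobian of its gradient is positive definite at a constraint nondegenerate KKT point satisfying the strong second-order sufficient condition. We give a short, self-contained proof based on an elementary inequality for two complementary pairs of matrices. The projection onto the semidefinite cone is never differentiated in this proof. We assume that the multiplier estimate has a locally Lipschitz Jacobian, which makes explicit the extra smoothness used in the original argument. An example shows that twice continuously differentiable data alone do not suffice. For such data we prove instead that all operators given by Han's formula for the Clarke Jacobian are positive definite, under the same conditions at the KKT point and for large parameters.

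**Key words:** *nonlinear semidefinite programming, exact penalty function, complementarity, strong monotonicity, strong second-order sufficient condition.*

**Mathematics Subject Classification:** *90C22, 90C26*

## 1 Introduction

Let $\mathbb X$ be a Euclidean space, $\mathbb S^n$ the space of real symmetric matrices of order $n$, and $\mathbb S^n_+$ its positive semidefinite cone. Given twice continuously differentiable maps $f:\mathbb X\to\mathbb R$, $h:\mathbb X\to\mathbb R^m$ and $g:\mathbb X\to\mathbb S^n$, we study the problem

$$\min_{x\in\mathbb X}\{f(x):\ h(x)=0,\ g(x)\in\mathbb S^n_+\}.\tag{1.1}$$

Inserting a least-squares multiplier estimate into the augmented Lagrangian is a classical way to obtain a differentiable exact penalty function in nonlinear programming [3, 5, 8]. Fukuda, Silva and Fukushima [7] carried this construction over to second-order cones. Han [9] carried it over to (1.1), obtaining the function $\Phi_c$ recalled in Section 3. Related exact functions for (1.1) appear in [4, 6].

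The main theorem of [9], Theorem 4.4 there, concerns a constraint nondegenerate stationary point $x^*$ satisfying the strong second-order sufficient condition. It asserts that every element of $\partial\nabla\Phi_c(x^*)$ is positive definite when $c$ is large. Its proof has three stages. A nonsmooth chain rule expresses $\partial\nabla\Phi_c(x^*)$ through the Clarke Jacobian of the projection onto $\mathbb S^n_+$. The spectral block description of that Jacobian is then imported from [15]. Finally, the blocks are estimated along a sequence $c_k\to\infty$. The closest related results, [16, Proposition 4] and [17, Theorem 3.3], treat the augmented Lagrangian with a fixed multiplier and also rest on the block description.

This paper does without all three stages. We compare $\nabla\Phi_c$ at two nearby points. Each point carries a complementary pair of matrices, and a two-line inequality for such pairs (Lemma 4.2) supplies the curvature term of the second-order condition. The resulting lower bound is a single quadratic form that increases with $c$, so compactness finishes the proof. No eigenvalue index sets or formulas for generalized Jacobians are needed. We also give a short derivation of the exactness results of [9].

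One hypothesis needs comment. Although [9] assumes only $C^2$ data, the proof of its Proposition 4.2 differentiates the multiplier estimate twice and discards the resulting terms at $x^*$. We therefore state explicitly that the Jacobian of the estimate is Lipschitz near $x^*$. This holds whenever the second derivatives of the data are Lipschitz near $x^*$. Without an additional hypothesis the theorem is false (Example 4.6). For $C^2$ data, Corollary 4.5 shows that the operators actually examined in [9] are still positive definite.

Several ingredients have precedents. The compactness step is the classical Finsler–Debreu argument [2]. Resolvents like the one in Lemma 4.2 occur in the Hessians of modified barrier functions [12, 14]. The link between strong second-order conditions and local strong convexity of augmented Lagrangians is developed in [13, 17]. Elementary derivations of the curvature term in optimality conditions, by Schur complements and by squared slack variables, are given in [10, 11]. Our contribution is the two-point inequality, which we have not found in the literature, and its use in place of the derivative of the projection.

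Matrices carry the Frobenius inner product and norm, $\mathcal J$ denotes a Jacobian, and $^T$ denotes an adjoint. For a locally Lipschitz map $F$, the Clarke Jacobian $\partial F(x)$ is the convex hull of all limits of $\mathcal JF(x^k)$ along points of differentiability $x^k\to x$. A pair $(P,S)$ is *complementary* if $P,S\in\mathbb S^n_+$ and $PS=0$. We write $\Pi$ for the projection onto $\mathbb S^n_+$ and use the following textbook facts (see, e.g., [1]).

- The map $\Pi$ is positively homogeneous and 1-Lipschitz, and it is the gradient of $\frac12\|\Pi(\cdot)\|^2$.
- For $A\in\mathbb S^n$, the only complementary pair $(P,S)$ with $P-S=A$ is $(\Pi(A),\Pi(-A))$.
- If $G\in\mathbb S^n_+$ and $E$ is the orthogonal projector onto $\ker G$, the tangent cone to $\mathbb S^n_+$ at $G$ and its lineality space are

$$\mathcal T(G)=\{H\in\mathbb S^n:EHE\succeq0\},\qquad \operatorname{lin}\mathcal T(G)=\{H\in\mathbb S^n:EHE=0\}.\tag{1.2}$$

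Section 2 treats the multiplier estimate, and Section 3 the penalty function and its exactness. Section 4 proves the main theorem. From the earlier sections it needs only Lemma 2.2 and (3.1)–(3.4). Section 5 concludes.

## 2 The Multiplier Estimate

For $\lambda=(\mu,Y)\in\mathbb R^m\times\mathbb S^n$, let

$$L(x,\lambda):=f(x)+\langle\mu,h(x)\rangle-\langle Y,g(x)\rangle .$$

We call $x$ a *stationary point* of (1.1), with multiplier $\lambda$, if $\nabla_xL(x,\lambda)=0$, $h(x)=0$ and $(Y,g(x))$ is complementary. Fix $\zeta_1,\zeta_2>0$ and put

$$\alpha(x):=\tfrac12\big(\|h(x)\|^2+\|\Pi(-g(x))\|^2\big),$$

$$\rho(x,\lambda):=\Big(\nabla_xL(x,\lambda),\ \ \zeta_1\big(g(x)Y+Yg(x)\big),\ \ \zeta_2\,\alpha(x)^{1/2}\lambda\Big).$$

The map $\rho(x,\cdot)$ is affine, and we denote its linear part by $\mathcal A(x)$. The multiplier estimate of [9] is

$$\lambda(x)=(\mu(x),Y(x)):=\operatorname*{argmin}_{\lambda}\|\rho(x,\lambda)\|^2.\tag{2.1}$$

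**Definition 2.1** ([1])**.** A feasible point $\bar x$ is *constraint nondegenerate* if

$$\begin{pmatrix}\mathcal Jh(\bar x)\\ \mathcal Jg(\bar x)\end{pmatrix}\mathbb X+\begin{pmatrix}\{0\}\\ \operatorname{lin}\mathcal T(g(\bar x))\end{pmatrix}=\begin{pmatrix}\mathbb R^m\\ \mathbb S^n\end{pmatrix}.\tag{2.2}$$

The next lemma ensures that the estimate is well defined. Its proof condenses the argument of [9, Section 2].

**Lemma 2.2.** *Let $\bar x$ be infeasible, or feasible and constraint nondegenerate.*

(a) *There is $\kappa>0$ such that $\|\mathcal A(x)\lambda\|\ge\kappa\|\lambda\|$ for all $\lambda$ and all $x$ near $\bar x$.*

(b) *Near $\bar x$, the map $\lambda(\cdot)$ is well defined and $C^1$. If the second derivatives of $f,g,h$ are Lipschitz near $\bar x$, then so is $\mathcal J\lambda$.*

(c) *If $\bar x$ is stationary, then $\lambda(\bar x)$ is its only multiplier.*

*Proof.* (a) By continuity it suffices to show that $\mathcal A(\bar x)$ is injective. This is clear when $\alpha(\bar x)>0$. Otherwise $G:=g(\bar x)\succeq0$. Suppose that $\mathcal A(\bar x)(\mu,Y)=0$. Then $2\|G^{1/2}Y\|^2=\langle Y,GY+YG\rangle=0$, so $Y=EYE$ with $E$ as in (1.2). Also $\mathcal Jh(\bar x)^T\mu-\mathcal Jg(\bar x)^TY=0$. Thus $(\mu,-Y)$ is orthogonal to both summands in (2.2), and so it vanishes.

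(b) The normal equations give $\lambda(\cdot)=(\mathcal A^T\mathcal A)^{-1}(-\mathcal Jh\,\nabla f,\ \mathcal Jg\,\nabla f)$. The entries of $\mathcal A^T\mathcal A$ are polynomials in $g,\mathcal Jg,\mathcal Jh$ and $\alpha$, and $\nabla\alpha=\mathcal Jh^Th-\mathcal Jg^T\Pi(-g)$ is locally Lipschitz. Both claims follow.

(c) Every multiplier is a zero of $\rho(\bar x,\cdot)$, and hence is the unique minimizer in (2.1). □

## 3 The Penalty Function and Its Exactness

For $c>0$, and near any point covered by Lemma 2.2, the penalty function of [9] is

$$\Phi_c(x):=f(x)+\langle\mu(x),h(x)\rangle+\frac c2\|h(x)\|^2+\frac1{2c}\Big(\|\Pi(Y(x)-cg(x))\|^2-\|Y(x)\|^2\Big).$$

Suppressing the argument $x$, define

$$y_c:=c^{-1}\big(\Pi(Y-cg)-Y\big),\qquad r_c:=(h,y_c),\qquad p_c:=\lambda+cr_c.\tag{3.1}$$

Then $p_c=(\mu+ch,P_c)$, where the matrices

$$P_c:=Y+cy_c=\Pi(Y-cg),\qquad S_c:=g+y_c=c^{-1}\Pi(cg-Y)\tag{3.2}$$

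form a complementary pair at every $x$. Differentiating the definition of $\Phi_c$ gives

$$\nabla\Phi_c(x)=\nabla_xL(x,p_c(x))+\mathcal J\lambda(x)^Tr_c(x).\tag{3.3}$$

At a nondegenerate stationary point $x^*$ with multiplier $\lambda^*=(\mu^*,Y^*)$, we have $\lambda(x^*)=\lambda^*$ and $\Pi(Y^*-cg(x^*))=Y^*$. Therefore

$$r_c(x^*)=0,\qquad p_c(x^*)=\lambda^*,\qquad S_c(x^*)=g(x^*).\tag{3.4}$$

The rest of this section concerns exactness and is independent of Section 4. The key estimate underlies [9, Proposition 3.3]. Here it follows from the orthogonality of a least-squares residual. We shall use that, as $x\to\hat x$ and $c\to\infty$,

$$r_c(x)\ \text{ and }\ c^{-1}p_c(x)\ \text{ both tend to }\ \big(h(\hat x),\Pi(-g(\hat x))\big).\tag{3.5}$$

**Proposition 3.1.** *Let $\hat x$ be feasible and constraint nondegenerate, with $\kappa$ as in Lemma 2.2. There are a neighborhood $\mathcal U$ of $\hat x$ and $\hat c>0$ such that*

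$$\|\nabla\Phi_c(x)\|\ge\tfrac12\kappa c\,\|r_c(x)\|\qquad(x\in\mathcal U,\ c\ge\hat c).$$

*For such $x$ and $c$, if $\nabla\Phi_c(x)=0$, then $r_c(x)=0$ and $x$ is stationary for (1.1).*

*Proof.* In the sum $\rho(x,p_c)=\rho(x,\lambda(x))+c\mathcal A(x)r_c$, the two terms are orthogonal by (2.1). Hence $\kappa c\|r_c\|\le\|\rho(x,p_c)\|$. We bound the first component of $\rho(x,p_c)$ by (3.3). For the second, $S_cP_c=0$ gives $gP_c=-y_cP_c$. For the third, $g+y_c\succeq0$ gives $\alpha^{1/2}\le\|r_c\|$. Thus

$$\kappa c\|r_c\|\le\|\nabla\Phi_c\|+\big(\|\mathcal J\lambda\|+(2\zeta_1+\zeta_2)\|p_c\|\big)\|r_c\|.$$

By (3.5) and feasibility of $\hat x$, the factor in parentheses is at most $\kappa c/2$ for $x$ near $\hat x$ and $c$ large. The last assertion follows from (3.2) and (3.3). □

Let $\mathcal G^*$ and $\mathcal G(\Phi_c)$ be the sets of global minimizers of (1.1) and of $\Phi_c$. The standard argument now gives the exactness results [9, Theorems 3.5 and 3.6].

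**Theorem 3.2.** *Suppose that every feasible point is constraint nondegenerate.*

(a) *Let $\mathcal G^*\ne\emptyset$, and let $\bigcup_{c\ge\tilde c}\mathcal G(\Phi_c)$ be bounded for some $\tilde c>0$. Then $\mathcal G(\Phi_c)=\mathcal G^*$ for every sufficiently large $c$ for which $\Phi_c$ attains its minimum.*

(b) *Let $x^k\to\hat x$ and $c_k\to\infty$, where $x^k$ is a local minimizer of $\Phi_{c_k}$. Then $\nabla\alpha(\hat x)=0$. If $\hat x$ is feasible, then $x^k$ is a local minimizer of (1.1) for all large $k$.*

*Proof.* We have $\Phi_c=f+\langle\lambda,r_c\rangle+\frac c2\|r_c\|^2$. So a zero of $r_c$, which is feasible by (3.2), satisfies $\Phi_c=f$. At every feasible point $\Phi_c\le f$, because there $\|\Pi(Y-cg)\|=\|\Pi(Y-cg)-\Pi(-cg)\|\le\|Y\|$.

(a) We claim that $r_c$ vanishes on $\mathcal G(\Phi_c)$ for large $c$. Otherwise there are $c_k\to\infty$ and $x^k\in\mathcal G(\Phi_{c_k})$, converging to some $\hat x$, with $r_{c_k}(x^k)\ne0$. For $z\in\mathcal G^*$ we have $\Phi_{c_k}(x^k)\le f(z)$. Dividing by $c_k$ and using (3.5) gives $\alpha(\hat x)=0$, and Proposition 3.1 yields a contradiction. Hence, for large $c$, all $x\in\mathcal G(\Phi_c)$ and $z\in\mathcal G^*$ satisfy

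$$f(z)\le f(x)=\Phi_c(x)\le\Phi_c(z)\le f(z).$$

Equality holds throughout, so $x\in\mathcal G^*$ and $z\in\mathcal G(\Phi_c)$.

(b) By (3.3) and (3.5), $0=c_k^{-1}\nabla\Phi_{c_k}(x^k)\to\nabla\alpha(\hat x)$. If $\hat x$ is feasible, then $r_{c_k}(x^k)=0$ for large $k$ by Proposition 3.1. So $x^k$ is feasible, and $f(x^k)=\Phi_{c_k}(x^k)\le\Phi_{c_k}(x)\le f(x)$ for all feasible $x$ near $x^k$. □

The attainment condition in (a) is used tacitly in [9], and its analogue is assumed in [6]. It is needed: for $f(x)=-x^4$, $h(x)=x$ and $g\equiv1$, one finds $\Phi_c(x)=-x^4+O(x^2)$ as $|x|\to\infty$.

## 4 The Second-order Property of $\Phi_c$

Throughout this section, $x^*$ is a constraint nondegenerate stationary point and $\lambda^*=(\mu^*,Y^*)$ is its unique multiplier. Write

$$G:=g(x^*),\qquad Q:=\nabla^2_{xx}L(x^*,\lambda^*),\qquad M:=\mathcal J\lambda(x^*).$$

Let $E$ be the orthogonal projector onto $\ker G$, so that $EY^*=Y^*$. The critical cone is $\mathcal C:=\{H\in\mathcal T(G):\langle Y^*,H\rangle=0\}$. Since the multiplier is unique, the second-order condition used in [9] takes the following form.

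**Definition 4.1** ([15])**.** The *strong second-order sufficient condition* holds at $x^*$ if

$$\langle\xi,Q\xi\rangle+2\langle Y^*,HG^\dagger H\rangle>0\tag{4.1}$$

for every $\xi\ne0$ such that $\mathcal Jh(x^*)\xi=0$ and $H:=\mathcal Jg(x^*)\xi\in\operatorname{aff}\mathcal C$. Here $G^\dagger$ is the Moore–Penrose inverse.

About this affine hull we need only the known implication

$$H\in\mathbb S^n,\quad EHY^*=0\quad\Longrightarrow\quad H\in\operatorname{aff}\mathcal C.\tag{4.2}$$

Indeed, for such $H$ we have $\langle Y^*,H\rangle=0$, and the range of $EHE$ lies in $\ker G\cap\ker Y^*$. Let $F$ be the orthogonal projector onto this subspace. By (1.2), the matrices $0$, $tF$ and $H+tF$ all lie in $\mathcal C$ for large $t$, which proves (4.2).

The next inequality is the source of the curvature term in (4.1).

**Lemma 4.2.** *Let $(P,S)$ and $(P',S')$ be complementary pairs, let $D=S-S'$, and let $\varepsilon>0$. Then*

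$$-\langle P-P',D\rangle\ \ge\ \big\langle P,\,D(S'+\varepsilon I)^{-1}D\big\rangle+\big\langle P',\,D(S+\varepsilon I)^{-1}D\big\rangle .$$

*Proof.* The left side equals $\langle P,S'\rangle+\langle P',S\rangle$. Since $PS=SP=0$ and $S'(S'+\varepsilon I)^{-1}S'\preceq S'$,

$$\big\langle P,D(S'+\varepsilon I)^{-1}D\big\rangle=\big\langle P,S'(S'+\varepsilon I)^{-1}S'\big\rangle\le\langle P,S'\rangle .$$

Exchange the two pairs and add. □

For $(\xi,Z)\in\mathbb X\times\mathbb S^n$, put

$$w:=(\mathcal Jh(x^*)\xi,\ Z),\qquad D:=\mathcal Jg(x^*)\xi+Z,\tag{4.3}$$

and define the quadratic form

$$q_c(\xi,Z):=\langle\xi,Q\xi\rangle+2\langle M\xi,w\rangle+c\|w\|^2+2\big\langle Y^*,D(G+c^{-1}I)^{-1}D\big\rangle .$$

**Lemma 4.3.** *If the strong second-order sufficient condition holds at $x^*$, there are $\hat c,\delta>0$ such that $q_c(\xi,Z)\ge2\delta\|\xi\|^2$ for all $c\ge\hat c$ and all $(\xi,Z)$.*

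*Proof.* The form $q_c$ is nondecreasing in $c$, because $DY^*D\succeq0$. Fix $(\xi,Z)\ne0$. As $c\to\infty$, we have $(G+c^{-1}I)^{-1}=cE+G^\dagger+o(1)$, and so

$$q_c(\xi,Z)=c\big(\|w\|^2+2\|ED(Y^*)^{1/2}\|^2\big)+\langle\xi,Q\xi\rangle+2\langle M\xi,w\rangle+2\langle Y^*,DG^\dagger D\rangle+o(1).$$

This tends to $+\infty$ unless $w=0$ and $EDY^*=0$. In the latter case $Z=0$, $\xi\ne0$, $\mathcal Jh(x^*)\xi=0$ and $D=\mathcal Jg(x^*)\xi$, so the limit is positive by (4.2) and (4.1). Thus the increasing open sets $\{q_c>0\}$ cover the unit sphere. By compactness, some $q_{\hat c}$ is positive definite, and $q_c\ge q_{\hat c}$ for $c\ge\hat c$. □

We can now prove the main theorem.

**Theorem 4.4.** *Let $x^*$ be a constraint nondegenerate stationary point of (1.1) at which the strong second-order sufficient condition holds. Assume that $\mathcal J\lambda$ is Lipschitz near $x^*$, as is the case when the second derivatives of $f,g,h$ are. Then there are $\hat c,\delta>0$ such that, for each $c\ge\hat c$, the map $\nabla\Phi_c$ is Lipschitz on some neighborhood of $x^*$ and satisfies there*

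$$\langle\nabla\Phi_c(x)-\nabla\Phi_c(x'),\,x-x'\rangle\ge\delta\|x-x'\|^2.\tag{4.4}$$

*In particular, every $V\in\partial\nabla\Phi_c(x^*)$ is positive definite, with $\langle\xi,V\xi\rangle\ge\delta\|\xi\|^2$ for all $\xi\in\mathbb X$.*

*Proof.* Take $\hat c$ and $\delta$ from Lemma 4.3, and fix $c\ge\hat c$. By (3.1)–(3.3), the maps $r_c$, $p_c$, $S_c$ and $\nabla\Phi_c$ are Lipschitz near $x^*$. For a map $\phi$, write $\Delta\phi:=\phi(x)-\phi(x')$. All $o$-terms below refer to $x,x'\to x^*$ with $c$ fixed.

Put $\xi:=x-x'$ and $Z:=\Delta y_c=O(\|\xi\|)$, and define $w$ and $D$ by (4.3). Since $h$, $g$ and $\lambda$ are $C^1$,

$$\Delta r_c=w+o(\|\xi\|),\qquad \Delta S_c=D+o(\|\xi\|),\qquad \Delta p_c=M\xi+cw+o(\|\xi\|).$$

We expand the two terms of (3.3), using the values (3.4). For the first term, $\nabla_xL$ is $C^1$ in $(x,\lambda)$, and $(\mathcal Jh(x^*)\xi,-\mathcal Jg(x^*)\xi)=w-(0,D)$. Hence

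$$\begin{aligned}\big\langle\Delta[\nabla_xL(\cdot,p_c(\cdot))],\xi\big\rangle&=\langle\xi,Q\xi\rangle+\langle\Delta p_c,\,w-(0,D)\rangle+o(\|\xi\|^2)\\&=\langle\xi,Q\xi\rangle+\langle M\xi,w\rangle+c\|w\|^2-\langle\Delta P_c,\Delta S_c\rangle+o(\|\xi\|^2).\end{aligned}$$

For the second term, $\Delta\mathcal J\lambda=O(\|\xi\|)$ and $r_c(x')\to0$, so

$$\Delta[\mathcal J\lambda^Tr_c]=\mathcal J\lambda(x)^T\Delta r_c+(\Delta\mathcal J\lambda)^Tr_c(x')=M^Tw+o(\|\xi\|).$$

The complementary pairs (3.2) at $x$ and $x'$ both tend to $(Y^*,G)$. Therefore Lemma 4.2 with $\varepsilon=c^{-1}$ gives

$$-\langle\Delta P_c,\Delta S_c\rangle\ge2\big\langle Y^*,D(G+c^{-1}I)^{-1}D\big\rangle+o(\|\xi\|^2).$$

Combining the last three displays, we obtain

$$\langle\Delta\nabla\Phi_c,\xi\rangle\ \ge\ q_c(\xi,Z)+o(\|\xi\|^2)\ \ge\ 2\delta\|\xi\|^2+o(\|\xi\|^2),$$

which proves (4.4). By (4.4), the derivative $V$ of $\nabla\Phi_c$ at any nearby point of differentiability satisfies $\langle\xi,V\xi\rangle\ge\delta\|\xi\|^2$ for all $\xi$. This inequality passes to limits and convex combinations, and hence to $\partial\nabla\Phi_c(x^*)$. □

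### 4.1 Twice Continuously Differentiable Data

This subsection shows what remains true, and what fails, without the Lipschitz hypothesis. The argument in [9] identifies the elements of $\partial\nabla\Phi_c(x^*)$ with operators of the form

$$\begin{aligned}V_R:={}&Q+\mathcal Jh^T\mathcal J\mu+\mathcal J\mu^T\mathcal Jh+c\,\mathcal Jh^T\mathcal Jh-c^{-1}\mathcal JY^T\mathcal JY\\&+c^{-1}(\mathcal JY-c\mathcal Jg)^TR\,(\mathcal JY-c\mathcal Jg),\qquad R\in\partial\Pi(Y^*-cG),\end{aligned}$$

where all Jacobians are taken at $x^*$. These operators are defined for $C^2$ data, and the same two lemmas apply to them.

**Corollary 4.5.** *Let $f,g,h$ be $C^2$, and let the strong second-order sufficient condition hold at the constraint nondegenerate stationary point $x^*$. With $\hat c$ as in Lemma 4.3, every $V_R$ is positive definite for $c\ge\hat c$.*

*Proof.* Given $\xi$, put $W:=(\mathcal JY-c\mathcal Jg)\xi$, $U:=RW$ and $Z:=c^{-1}(U-\mathcal JY\xi)$. Then (4.3) gives $D=c^{-1}(U-W)$, and expansion yields

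$$\langle\xi,V_R\xi\rangle=q_c(\xi,Z)-\Big[\langle U,D\rangle+2\big\langle Y^*,D(G+c^{-1}I)^{-1}D\big\rangle\Big].$$

By Lemma 4.3, it suffices to show that the bracket is nonpositive. For fixed $W$ the bracket is convex in $U$. We may therefore assume that $R=\lim\mathcal J\Pi(A_k)$ with $A_k\to Y^*-cG$. Apply Lemma 4.2, with $\varepsilon=c^{-1}$, to the pairs $(\Pi(A),c^{-1}\Pi(-A))$ at $A=A_k+tW$ and $A=A_k$. Dividing by $t^2$, letting $t\to0$, and then letting $k\to\infty$ gives the required inequality. □

It is the identification with the Clarke Jacobian that can fail, even when $\nabla\Phi_c$ is Lipschitz.

**Example 4.6.** Let $x=(s,t)\in\mathbb R^2$, $m=n=1$, $h(x)=s$ and $g\equiv1$. Choose $\psi\in C^\infty(\mathbb R^2)$, supported in the unit disc and equal to $st^2$ near the origin. With $a_k:=(2^{-k},0)$, set

$$f(x):=\tfrac12t^2+\sum_{k\ge2}2^{-5k}\,\psi\big(4^k(x-a_k)\big).$$

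The summands have disjoint supports, which avoid the origin and accumulate only there. The derivatives of order $j$ of the $k$th summand are $O(2^{(2j-5)k})$. Hence $f$ is $C^2$ everywhere and smooth away from the origin, and its third derivatives multiplied by $s$ are bounded. Also $\nabla f(0)=0$ and $\nabla^2f(0)=\operatorname{diag}(0,1)$. So $x^*=0$ is a constraint nondegenerate stationary point satisfying (4.1).

Solving (2.1) gives $Y(x)=0$ and $\mu(x)=-\partial_sf(x)/(1+\zeta_2^2s^2/2)$. Thus

$$\Phi_c=f-\theta(s)\,\partial_sf+\frac c2s^2,\qquad \theta(s):=\frac{s}{1+\zeta_2^2s^2/2}.$$

The Hessian of $\Phi_c$ is bounded on a punctured neighborhood of the origin, so the continuous map $\nabla\Phi_c$ is Lipschitz near the origin. Near $a_k$ we have $f=\frac12t^2+2^k(s-2^{-k})t^2$, whence

$$\partial_t^2\Phi_c(a_k)=1-2^{k+1}\theta(2^{-k})\longrightarrow-1 .$$

Consequently, for every $c>0$, the set $\partial\nabla\Phi_c(0)$ contains an operator that is not positive semidefinite.

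## 5 Conclusions

Under constraint nondegeneracy and the strong second-order sufficient condition, and with a Lipschitz Jacobian of the multiplier estimate, $\nabla\Phi_c$ is locally strongly monotone for all large $c$. The proof consists of an inequality for complementary pairs, a compactness argument and a first-order expansion. Positive definiteness of the Clarke Jacobian then follows from its definition. For data that are only $C^2$ this conclusion can fail, but the explicit operators $V_R$ of [9] remain positive definite for large $c$.
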